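\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,xspace,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sd}{\mathrm{sd}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\Fresh}{\textsf{Freshout}\xspace}
\newcommand{\Sign}{\textsf{SignTest}\xspace}
\newcommand{\Tho}{\textsf{Thresholdout}\xspace}

\title{Bernstein's Inequality for Adaptive Data Analysis and Holdout Reuse}
\author{Claude}
\date{Autonomous unpublished manuscript}

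\begin{document}
\maketitle

\begin{abstract}
A holdout set loses accuracy when each question put to it is shaped by its earlier answers. We show that the loss can be confined, up to logarithmic factors, to one additive term. We give an efficient reusable holdout that uses $n$ samples to validate adaptively chosen statistical queries, up to $B$ of which may overfit the training set. For any $\ell$ above a polylogarithmic threshold, with probability $1-e^{-\ell}$ its tolerance on every query $\phi$ is
\[
(1+\kappa)\,\sd(\phi)\sqrt{2\ell/n}+\tilde O\big((\ell+\sqrt B)/n\big),
\]
where $\sd(\phi)$ is the standard deviation of the query and $\kappa>0$ is any constant. The first term is that of Bernstein's inequality for a fresh sample and does not involve $B$. Its constant is optimal, and neither of the other terms can be removed. In earlier guarantees $\sd(\phi)$ is either replaced by its worst-case value or multiplied by $B^{1/4}$, and the cost of adaptivity is multiplied by a power of $\ell$.

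The guarantee extends to an analyst who also learns $b$ arbitrary bits about the holdout set, at the price of adding $b$ to $\ell$. The proof uses a notion of stability that we call curvature. This notion also gives a bound on max-information for analyses that mix Gaussian noise, sparse vector tests, pure differential privacy and short outputs in any order.
\end{abstract}

\section{Introduction}
A holdout set is useful because the hypotheses tested on it were chosen without looking at it. If $\phi:\X\to[0,1]$ is fixed before $n$ points are drawn from a distribution $\cP$, then by Bernstein's inequality its empirical mean is within
\begin{equation}\label{eq:fresh}
\sd(\phi)\sqrt{2\ell/n}+\ell/n
\end{equation}
of its expectation with probability $1-2e^{-\ell}$. Two features of this bound matter in practice. It shrinks with the variance, so the error rate of a good classifier can be measured much more precisely than $1/\sqrt n$. Its failure probability is also exponentially small, which leaves room for a union bound over many unrecorded choices of the analyst.

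Holdout sets are, however, used repeatedly, and later hypotheses depend on earlier results. Dwork, Feldman, Hardt, Pitassi, Reingold and Roth \cite{DFHPRR} designed the algorithm \Tho for this situation. It validates $m$ adaptively chosen functions as long as fewer than $B$ of them overfit the training set, with tolerance about $B^{1/4}\sqrt{\ln(m/\beta)/n}$ and failure probability $\beta$ \cite[Thm.~25]{DFHPRR}. For $B=m$, later work inserted a factor $\sd(\phi)$ into the leading term \cite{FS18,Bla23}. Recently Gribelyuk et al.\ \cite{GLL} obtained error $\tilde O(1/\sqrt n+\sqrt B/n)$, which is nearly optimal when the variance and $\beta$ are constants. We ask whether the whole of \eqref{eq:fresh} can be kept under reuse, with $\sqrt B/n$ as the only price.

\subsection{Our Results}
\subsubsection{A Reusable Holdout}
We give a polynomial-time algorithm, \Fresh, which is used in the same way as \Tho. Let $L=\lceil\log(2n/\ell)\rceil$ and suppose that $\ell$ exceeds a large constant times $L^4\ln(mn)$. Theorem~\ref{thm:main} shows that, with probability $1-e^{-\ell}$, every query is validated with tolerance
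\[
(1+\kappa)\,\sd(\phi)\sqrt{\frac{2\ell}{n}}+O_\kappa\!\left(\frac{L^2\ell+L^{5/2}\sqrt B\,\ln(mn)}{n}\right).
\]
The algorithm is not told the variances, which may differ from query to query. The table compares known errors for $B=m$ and failure probability $e^{-\ell}$, omitting factors polylogarithmic in $mn$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll}
\hline
\Tho \cite{DFHPRR} & $B^{1/4}\sqrt{\ell/n}$\\
Bounded noise \cite{DK22} & $(B\ell)^{1/4}/\sqrt n$\\
Variance-dependent mechanisms \cite{FS18,Bla23} & $\big(\sd(\phi)B^{1/4}/\sqrt n+\sqrt B/n\big)\cdot\mathrm{poly}(\ell)$\\
Reweighted samples \cite{GLL} & $\big(1/\sqrt n+\sqrt B/n\big)\cdot\mathrm{poly}(\ell)$\\
\Fresh & $\sd(\phi)\sqrt{\ell/n}+(\ell+\sqrt B)/n$\\
\hline
\end{tabular}
\end{center}
The improvement is polynomial in two separate respects. With constant failure probability and $n^{2/3}$ queries of variance $n^{-1/3}$, the best earlier error is $\tilde O(n^{-1/2})$. Ours is $\tilde O(n^{-2/3})$, as it would be with a new sample for every query. With $n^{3/2}$ arbitrary queries and $\ell=\sqrt n$, bounds that contain $\sqrt{B\ell}/n$ are vacuous, while our error is $\tilde O(n^{-1/4})$.

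Large $\ell$ is of interest because it buys protection against access to the holdout that bypasses the algorithm. If the analyst obtains $b$ arbitrary bits in this way, the failure probability is at most $2^be^{-\ell}$. At constant tolerance, one holdout set therefore supports $\tilde\Omega(n^2)$ overfitting queries together with $\Omega(n)$ such bits. Appendix~\ref{sec:lower} gives lower bounds for each term of our guarantee. We have not optimized the logarithmic factors, and our bound need not improve on earlier ones when $B$ is polylogarithmic.

\subsection{Generalization in Adaptive Data Analysis}
We use the architecture introduced in \cite{GLL}: a chain of reweighted samples ending in an unweighted \emph{anchor}. Neighboring samples are compared by sparse vector tests, and when they disagree their weights are moved toward each other. In \cite{GLL} disagreements become rarer along the chain because the privacy parameters decrease. Our guarantee requires three further ingredients.

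\paragraph{Description length:} We compare neighbors at all scales, with a threshold that includes the second moment of the query. A sample can influence the rest of the process only through the times at which its tests fire. The description-length argument of \cite{DFHPRR} then shows that the number of corrections halves at each link. This argument is a union bound, so it preserves the variance in Bernstein's inequality. It controls the points whose weights have moved little. For the other points we need a bound on relative error, but only a constant one.

\paragraph{Curvature:} Obtaining that bound from $(\eps,\delta)$-differential privacy with $\delta\le e^{-\ell}$ would cost a factor $\sqrt\ell$. We use instead that the likelihood of a transcript is log-concave in the histogram of the data, with small second derivatives. This bounds all moments of the likelihood and shows that no set found by the analyst contains too many sample points.

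\paragraph{Signed samples:} We also need that no such set contains too few sample points. For this we give some of the points a negative sign. Bounded curvature then implies that a new point can be inserted anywhere, with at least one of the two signs, while barely lowering the likelihood of the transcript.

\subsection{Related Work}
The use of differential privacy for adaptive statistical queries began with \cite{DFHPRRb} and was sharpened in \cite{BNS}. Lower bounds were proved in \cite{HU14,SU15,LT25}. Variance-dependent guarantees appear in \cite{FS18,SL23,Bla23}. The product $\sqrt{B\ln(1/\delta)}$ is unavoidable for $(\eps,\delta)$-differentially private query release \cite{SU16}. Our result shows that the statistical problem has no such product. The closest work is \cite{GLL}, which answers $B$ queries to error $\tau$ from $(\sqrt B/\tau+1/\tau^2)\,\mathrm{polylog}(B/(\tau\beta))$ samples. The chain, the coupled updates and the joint count of corrections over all links are due to that paper.

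Rogers et al.\ \cite{RRST} bounded the max-information of approximate differential privacy on i.i.d.\ data. They also showed that the bound can fail completely if an algorithm with a short output is run first. Bounds for the Gaussian mechanism and for private gradient descent are given in \cite{LCZ}. Theorem~\ref{thm:maxinfo} identifies a class of algorithms with quadratic composition for which the order does not matter.

Several of our tools are standard. Passing from norms of the likelihood to generalization by H\"older's inequality follows \cite{EGI}, and moments were used to prove generalization in \cite{DFHPRRb}. The two halves of Lemma~\ref{lem:norm} are the tangent-plane argument behind Sanov's bound for convex sets \cite{Csi84} and the Gibbs variational principle. Insertion of points is a common device in the theory of point processes \cite{LP17}. The closed form for sparse vector tests with Gumbel noise appears in \cite{Dur23}. The weights follow online gradient descent \cite{Zin03}.

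\section{Preliminaries and Basic Techniques}
We write $\log$ for the base-two logarithm. The divergence $\KL$ uses natural logarithms. The domain $\X$ is finite, and no bound depends on its size. For $f:\X\to\R$, let $\cP[f]$ and $\sd(f)$ be its mean and standard deviation under $\cP$, and let $\cE_S[f]$ be its mean on a dataset $S$. The histogram $\mu_S\in\R^\X$ counts the occurrences of each point in $S$, and $1_x$ is the histogram of the single point $x$.

Let $S\sim\cP^n$. We use two inequalities from \cite{BLM}. Bernstein's inequality gives, for fixed $f$ with $|f|\le1$,
\begin{equation}\label{eq:bern}
\Pr\big[\,|\cE_S[f]-\cP[f]|>\sd(f)\sqrt{2u/n}+u/n\,\big]\le2e^{-u}.
\end{equation}
McDiarmid's inequality gives $\E\, e^{q(g(S)-\E g(S))}\le e^{q^2\eps^2n/8}$ if replacing one point changes $g$ by at most $\eps$.

An algorithm is $\eps$-differentially private if replacing one point changes the probability of each output by a factor of at most $e^\eps$. The approximate max-information of \cite{DFHPRR} satisfies $I^\beta_\infty(S;Y)\le k$ if $\Pr[(S,Y)\in\mathcal O]\le2^k\,\Pr[(S',Y)\in\mathcal O]+\beta$ for all events $\mathcal O$, where $S'$ is an independent copy of $S$.

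\subsection{Signed Samples}
We write $N\sim\Poi(s\cP)$ if the coordinates $N(x)$ are independent Poisson variables with means $s\cP(x)$. This is the histogram of $\Poi(s)$ independent draws from $\cP$. For nonnegative functions $\Gamma$ and $u$ we have the Mecke identities \cite{LP17}
\begin{align}
\E[N(x)\Gamma(N)]&=s\cP(x)\,\E[\Gamma(N+1_x)],\label{eq:mecke}\\
\E\Big[\Gamma(N)\prod_x(1+u(x))^{N(x)}\Big]&=\sum_{r\ge0}\frac{s^r}{r!}\,\E\Big[\Gamma(N+\mu_{S_r})\prod_{i=1}^ru(x_i)\Big],\label{eq:mecke2}
\end{align}
where $S_r=(x_1,\dots,x_r)\sim\cP^r$ is independent of $N$. The second follows by expanding the product over subsets of the points and applying the first $r$ times.

A \emph{signed sample of intensity $s$} is $\mu=N^+-N^-$, where $N^+\sim\Poi(2s\cP)$ and $N^-\sim\Poi(s\cP)$ are independent. It gives the unbiased estimate $W[f]=\langle\mu,f\rangle/s$ of $\cP[f]$.

\begin{lemma}\label{lem:fixed}
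Let $W$ be the estimate from a signed sample of intensity $s$, or the empirical mean of at least $s$ independent draws. For fixed $H$ with $|H|\le1$ and $u>0$,
\[
\Pr\big[\,|W[H]-\cP[H]|>\tfrac18\cP[H^2]+24u/s\,\big]\le2e^{-u}.
\]
\end{lemma}
\begin{proof}
Since $e^z\le1+z+z^2$ for $|z|\le1$, a signed sample satisfies $\E\, e^{ts(W[H]-\cP[H])}\le e^{3st^2\cP[H^2]}$ for $|t|\le1$. An empirical mean satisfies the same bound with its size in place of $s$. Apply Markov's inequality with $t=\pm1/24$.
\end{proof}

\subsection{Generalization via Description Length}
The following union bound is \cite[Thm.~9]{DFHPRR}.
\begin{lemma}\label{lem:dl}
Let $X$ be a random variable and let $Y$, which may depend on $X$, take values in a fixed finite set $\mathcal Y$. If $\Pr[X\in R(y)]\le\beta$ for every $y$, then $\Pr[X\in R(Y)]\le|\mathcal Y|\beta$.
\end{lemma}
Our analysts may know $\cP$ and may hold a training set and coins independent of the holdout. An analyst has \emph{$b$ bits of side information} if, at any times during the interaction, she receives a total of $b$ further bits. These may depend arbitrarily on the holdout set, the history and the coins of the holdout algorithm. Every such execution coincides with an execution of one of $2^b$ analysts in which the bits are fixed in advance. Hence side information multiplies the worst-case failure probability by at most $2^b$.

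\section{Curvature and Max-Information}
We consider algorithms that take a vector $\mu\in\R^\X$ as input, and we run them on a dataset through its histogram. Let $p(y\mid\mu)$ be the probability of output $y$. We write the proofs for finite ranges. For continuous outputs, read densities and integrals.

\begin{definition}
A function $F:\R^\X\to\R$ is \emph{$\rho$-curved} if it is concave, twice continuously differentiable, and $\partial^2F/\partial\mu(x)^2\ge-\rho$ everywhere for all $x$. An algorithm has \emph{curvature $\rho$} if $\ln p(y\mid\cdot)$ is $\rho$-curved for every possible output $y$. An interactive algorithm has curvature $\rho$ if its transcript with every deterministic analyst does.
\end{definition}

Likelihoods multiply, so curvatures add under adaptive composition. For example, answering $B$ statistical queries by $\langle\mu,\phi\rangle/n$ plus Gaussian noise of standard deviation $\sigma$ has curvature $B/(n\sigma)^2$.

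Our main example is a sparse vector test that we call a \emph{monitor} with noise rate $\sigma$. It works in epochs. At the first submission of an epoch it draws a standard Gumbel variable $\nu$, so that $\Pr[\nu\le t]=\exp(-e^{-t})$. For each submitted number $z$ it draws a new standard Gumbel variable $\nu'$ and \emph{fires} if $z+\sigma\nu'>\sigma\nu$. A firing ends the epoch. Only whether it fired is reported.

\begin{lemma}\label{lem:monitor}
Suppose a monitor is used for at most $B$ epochs, and each submission is an adaptively chosen affine function of $\mu$ whose coefficients on the $\mu(x)$ lie in $[-c,c]$. Then it has curvature $2Bc^2/\sigma^2$. For several interleaved monitors these bounds add.
\end{lemma}
\begin{proof}
A transcript determines the submitted functions and their division into epochs. Different epochs use independent noise, so its probability is a product over epochs. For an epoch with submissions $z_1,\dots,z_t$, put $\Gamma_i=1+\sum_{k\le i}e^{z_k/\sigma}$. By the Gumbel-max identity, none of the first $i$ submissions fires with probability $1/\Gamma_i$. The epoch thus contributes $1/\Gamma_t$ if it is unfinished, and otherwise
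\[
\frac1{\Gamma_{t-1}}-\frac1{\Gamma_t}=\frac{e^{z_t/\sigma}}{\Gamma_{t-1}\Gamma_t}.
\]
Each $\ln\Gamma_i$ is convex in $\mu$. Its second derivative in $\mu(x)$ is the variance of a random variable with values in $[-c/\sigma,c/\sigma]$, so it is at most $c^2/\sigma^2$.
\end{proof}

\subsection{Bounds on Max-information}
The next lemma bounds a high moment of the likelihood by its mean on a smaller sample with larger weights.

\begin{lemma}\label{lem:norm}
Let $F$ be $\rho$-curved, $q\ge1$, $S\sim\cP^n$ and $N\sim\Poi(n\cP/q)$. Then
\[
\big(\E\, e^{qF(\mu_S)}\big)^{1/q}\le e^{q\rho n/2}\,\E\, e^{F(qN)}.
\]
\end{lemma}
\begin{proof}
Assume $n\ge1$ and restrict $\X$ to the support of $\cP$. Let the distribution $\cQ$ maximize
\[
\Psi(\cQ)=F(n\cQ)-(n/q)\KL(\cQ\|\cP).
\]
It has full support, because $t\ln t$ has derivative $-\infty$ at zero. By stationarity, $q\,\partial_xF(n\cQ)-\ln(\cQ(x)/\cP(x))$ does not depend on $x$. The vectors $\mu_S$ and $n\cQ$ have the same total mass, so concavity gives
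\[
qF(\mu_S)\le qF(n\cQ)+\Big\langle\mu_S-n\cQ,\ln\frac\cQ\cP\Big\rangle=q\Psi(\cQ)+\sum_{i=1}^n\ln\frac{\cQ(x_i)}{\cP(x_i)}.
\]
Therefore $\E\, e^{qF(\mu_S)}\le e^{q\Psi(\cQ)}$.

Now let $N'\sim\Poi(n\cQ/q)$. Its divergence from $N$ is $(n/q)\KL(\cQ\|\cP)$, so a change of measure and Jensen's inequality give
\[
\ln\E\, e^{F(qN)}\ge\E F(qN')-(n/q)\KL(\cQ\|\cP).
\]
The function $F(\mu)+\rho\|\mu\|_2^2/2$ is convex in each coordinate separately and grows at most quadratically. The coordinates of $qN'$ are independent, with means $n\cQ(x)$ and variances summing to $qn$. Applying Jensen's inequality one coordinate at a time yields $\E F(qN')\ge F(n\cQ)-q\rho n/2$. Thus $\ln\E\, e^{F(qN)}\ge\Psi(\cQ)-q\rho n/2$.
\end{proof}

As a first application we extend the unification in \cite{DFHPRR} to algorithms of bounded curvature. This result is not needed in Section~\ref{sec:holdout}.

\begin{theorem}\label{thm:maxinfo}
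Let $Y$ be the transcript of an adaptive analysis of $S\sim\cP^n$ that interleaves, in any order, an interaction of curvature $\rho$, pure differentially private algorithms whose parameters sum to at most $\eps$, and arbitrary algorithms that output $b$ bits in total. Put $r=\sqrt n(\sqrt\rho+\eps/2)$. Then for $\beta\in(0,1)$,
\[
I_\infty^\beta(S;Y)\le\log(2^b/\beta)+\log e\cdot\Big(2r^2+r\sqrt{2\ln(2^b/\beta)}\Big).
\]
\end{theorem}
\begin{proof}
Fix the analyst's coins, since the bound survives averaging over them. By taking limits we may assume $\rho,\eps>0$. Factor $p(y\mid S)=p_1(y\mid\mu_S)\,p_2(y\mid S)\,p_3(y\mid S)$ according to the three kinds of messages. Here $\ln p_1$ is $\rho$-curved and $p_3\le1$. Unless $p_2$ vanishes identically, replacing one point changes $\ln p_2$ by at most $\eps$.

For $q>1$ let $q_1=qr/\sqrt{\rho n}$ and $q_2=2qr/(\eps\sqrt n)$, so that $1/q_1+1/q_2=1/q$. Take norms with respect to $\cP^n$. H\"older's inequality, Lemma~\ref{lem:norm}, and the inequalities of McDiarmid and Jensen give
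\[
\|p(y\mid\cdot)\|_q\le\|p_1\|_{q_1}\|p_2\|_{q_2}\le e^{q_1\rho n/2+q_2\eps^2n/8}\,\E[p_1(y\mid q_1N)\,p_2(y\mid S')],
\]
where $N\sim\Poi(n\cP/q_1)$ and $S'\sim\cP^n$ are independent. The exponent equals $qr^2/2$. Once the $b$ bits are fixed, $p_1(y\mid\mu)p_2(y\mid S')$ is the law of an interaction in which the first two kinds of algorithms run on $\mu$ and $S'$ respectively. Hence $\sum_y\|p(y\mid\cdot)\|_q\le2^be^{qr^2/2}$.

Let $\iota=\ln(p(Y\mid S)/p(Y))$, where $p(y)=\Pr[Y=y]$. By H\"older's inequality, $\E\, e^{(1-1/q)\iota}\le\sum_y\|p(y\mid\cdot)\|_q$. Put $u=\ln(2^b/\beta)$, $k=u+2r^2+r\sqrt{2u}$ and $q=\sqrt{2k}/r\ge2$. Since $\sqrt k\le\sqrt u+\sqrt2r$, Markov's inequality gives $\Pr[\iota>k]\le2^be^{-k+r\sqrt{2k}}\le\beta$. This implies $I^\beta_\infty(S;Y)\le k\log e$.
\end{proof}

For $\rho=\eps=0$ this is the description-length bound of \cite[Thm.~17]{DFHPRR}. For $\rho=b=0$ it matches their bound for pure differential privacy \cite[Thm.~20]{DFHPRR} up to an additive $\log(1/\beta)$.

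\subsection{Relative Error on Signed Samples}
An information bound of order $\rho n$ would still allow the analyst to find a set of probability about $\rho$ that the sample misses. The next theorem rules this out for signed samples, down to much smaller sets.

\begin{theorem}\label{thm:relative}
Let $0<\delta\le\eps\le1$. Let $Y$ be the output of an algorithm of curvature $\rho\le\eps^2/(450\ln(3\eps/\delta))$ on a signed sample of intensity $s$. For any functions $H_y:\X\to\R$ indexed by the outputs,
\[
\Pr\Big[\,|W[H_Y]-\cP[H_Y]|>\eps\,\cP[|H_Y|]+\delta\|H_Y\|_\infty\Big]\le6e^{-s\eps\delta/675}.
\]
\end{theorem}
\begin{proof}
Put $\theta=\eps/15$ and $A=3\eps/\delta\ge3$, so that $\rho\le\theta^2/(2\ln A)\le\theta$. First consider functions $w_y:\X\to[0,A]$ with $\cP[w_y]=1$. Let $s_+=2s$, $s_-=s$ and $X^\pm_y=\langle N^\pm,w_y\rangle/s_\pm$.

\emph{Upper tails.} Let $q=2\ln A/\theta>1$, with conjugate exponent $q'$. Then $\cP[w_y^{q'}]^{1/q'}\le A^{1/q}$. For fixed $\mu$, the function $\mu'\mapsto\ln p(y\mid\mu\pm\mu')$ is $\rho$-curved. By H\"older's inequality and Lemma~\ref{lem:norm}, with $N\sim\Poi(r\cP/q)$,
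\[
\sum_y\E_{S_r}\Big[p(y\mid\mu\pm\mu_{S_r})\prod_{i\le r}w_y(x_i)\Big]\le A^{r/q}e^{q\rho r/2}\sum_y\E_N\,p(y\mid\mu\pm qN)\le e^{r\theta}.
\]
Apply \eqref{eq:mecke2} to $N^\pm$ for each $y$ and sum over $y$. This gives
\[
\E\prod_x(1+\theta w_Y(x)/A)^{N^\pm(x)}\le\exp(s_\pm\theta e^\theta/A).
\]
By concavity of the logarithm, the product is at least $\exp(s_\pm X_Y^\pm\ln(1+\theta)/A)$. For $\theta\le1/15$ we have $(1+3\theta)\ln(1+\theta)-\theta e^\theta\ge\theta^2$. Markov's inequality now yields, for each sign,
\begin{equation}\label{eq:upper}
\Pr[X_Y^\pm\ge1+3\theta]\le e^{-s\theta^2/A}.
\end{equation}

\emph{Lower tail of the sum.} The second difference of $\ln p(y\mid\cdot)$ along $1_x$ is at least $-\rho$. By the arithmetic--geometric mean inequality,
\[
p(y\mid\mu+1_x)+p(y\mid\mu-1_x)\ge2e^{-\rho/2}p(y\mid\mu).
\]
Let $X_y=X_y^++X_y^-$ and $\Theta_y(t)=\E[p(y\mid\mu)e^{-tX_y}]$ for $t\ge0$. By \eqref{eq:mecke},
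\begin{align*}
-\Theta_y'(t)&=\sum_x\cP(x)w_y(x)\,\E\Big[e^{-tX_y}\sum_\pm p(y\mid\mu\pm1_x)e^{-tw_y(x)/s_\pm}\Big]\\
&\ge2e^{-\rho/2-tA/s}\,\Theta_y(t)\ \ge\ (2-\theta-2tA/s)\,\Theta_y(t).
\end{align*}
Integrating and using $\sum_y\Theta_y(0)=1$ gives $\E\, e^{-tX_Y}\le\exp(-(2-\theta)t+t^2A/s)$. With $t=s\theta/A$,
\begin{equation}\label{eq:lower}
\Pr[X_Y^++X_Y^-\le2-3\theta]\le e^{-s\theta^2/A}.
\end{equation}

Outside the three events in \eqref{eq:upper} and \eqref{eq:lower}, both $X_Y^\pm$ lie in $[1-6\theta,1+3\theta]$. Then $W[w_Y]=2X_Y^+-X_Y^-$ is within $15\theta=\eps$ of $1$.

Finally, scale each nonzero $H_y$ to have $\|H_y\|_\infty=1$. Let $H_y^\pm$ be its positive and negative parts, and put $\zeta=\delta/(2\eps)$. The two functions $(H_y^\pm+\zeta)/(\cP[H_y^\pm]+\zeta)$ have mean one and are at most $1+1/\zeta\le A$. Applying the bound above to both and subtracting gives error at most $\eps(\cP[|H_Y|]+2\zeta)$. The failure probability is at most $6e^{-s\theta^2/A}=6e^{-s\eps\delta/675}$.
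\end{proof}

\section{Reusable Holdout}\label{sec:holdout}
\subsection{\Fresh}
A query consists of a function $\phi:\X\to[0,1]$, a candidate value $g\in[0,1]$ and a threshold $T\ge0$. As in \Tho, the usual candidate is the mean of $\phi$ on the training set. The algorithm either confirms $g$, or replaces it and spends one unit of its budget $B$. There are at most $m\ge B\ge1$ queries.

\paragraph{Parameters:} Fix $\kappa\in(0,1/20]$ and let $C$ be a sufficiently large constant depending only on $\kappa$. Let $n\ge2$, and assume that the confidence parameter $\ell$ satisfies
\begin{equation}\label{eq:assume}
CL^4\ln(mn)\le\ell\le n,\qquad\text{where }L=\lceil\log(2n/\ell)\rceil.
\end{equation}
Our tolerance will be
\begin{equation}\label{eq:tau}
\tau(\phi)=(1+5\kappa)\,\sd(\phi)\sqrt{\frac{2\ell}n}+C\,\frac{L^2\ell+L^{5/2}\sqrt B\ln(mn)}n.
\end{equation}
If the second term exceeds $1$, the algorithm confirms every candidate and the guarantee is trivial. We assume from now on that it does not.

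Let $\Lambda=\ln(8mn^2)$, and let $J$ be the least positive integer with $2^J\ell\ge\min\{n,\Lambda B\}$. Then $J\le L$. Put $B_0=2B$ and, for $1\le j\le J$,
\begin{gather*}
D_j=2^{J-j}\ell,\qquad B_j=\lceil\kappa D_j/\Lambda\rceil,\qquad s=\frac{\kappa n}{12J},\qquad\eta=\frac{400J\Lambda}{\kappa s},\qquad\sigma=\frac\eta{2\Lambda},\\
\delta=\frac{11000\,\ell}s,\qquad\omega=\frac{11000(\ell+\Lambda\sqrt{BL})}s,\qquad\gamma=\frac\eta\omega.
\end{gather*}
For large $C$, the assumptions and the minimality of $J$ give
\begin{equation}\label{eq:params}
\ell\ge L\Lambda,\quad\Lambda B_j\le2\kappa D_j,\quad D_1\le\min\{n,\ell+\Lambda B\},\quad\delta\le\tfrac18,\quad\gamma\le1,\quad\delta\gamma\le\eta.
\end{equation}

\paragraph{The algorithm:} Figure~\ref{fig:alg} describes \Fresh. The data are read only by the subroutine \Sign, which decides whether $\cP[\psi]$ is positive for a function $\psi:\X\to[-1,1]$. Here $\clip$ is pointwise projection onto $[0,2]$. The weights need to be stored only on the sample points, so each query takes time polynomial in $n$, given the values of $\phi$ on the holdout.

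\begin{figure}[ht]
\fbox{\begin{minipage}{0.97\textwidth}
\textbf{Algorithm} \Fresh\qquad\textbf{Input:} holdout set of size $n$; parameters $m,B,\ell,\kappa$

\smallskip
\textbf{Setup.}
\begin{enumerate}\itemsep0pt
\item Form $J$ independent signed samples $\mu_1,\dots,\mu_J$ of intensity $s$ from disjoint blocks of the first $\lfloor\kappa n\rfloor$ points, drawing the Poisson block sizes conditioned on their sum being at most $\kappa n$. Let $W_1,\dots,W_J$ be their estimates. Let $W_{J+1}$ be the empirical mean of the last $n-\lfloor\kappa n\rfloor$ points (the anchor).
\item Set $h_j\equiv1$ for $1\le j\le J+1$. Start monitors $0,\dots,J$ with noise rate $\sigma$, with every Gumbel variable conditioned to lie in $[-\Lambda,\Lambda]$.
\end{enumerate}
\textbf{\Sign}$(\psi)$.
\begin{enumerate}\itemsep0pt
\item For each $1\le j\le J$ and each $f=\pm\gamma2^{-t}\psi$ with $t\in\{0,\dots,\lceil\log n\rceil\}$, submit $\Delta_j(f)-8\eta$ to monitor $j$, where
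\[
\Delta_j(f)=W_{j+1}[h_{j+1}f]-W_j[h_jf]-W_j[f^2].
\]
If it fires, set $h_j\leftarrow\clip(h_j+f)$ and, if $j<J$, set $h_{j+1}\leftarrow\clip(h_{j+1}-f/2)$. Then \emph{abort} if monitor $j$ has fired $B_j$ times, and otherwise restart step 1.
\item Submit $\gamma W_1[h_1\psi]$ to monitor $0$. Return \textsc{yes} if it fires and \textsc{no} otherwise.
\end{enumerate}
\textbf{For each query} $(\phi,g,T)$.
\begin{enumerate}\itemsep0pt
\item If $g+T\le1$, run $\Sign(\phi-g-T)$. If there has been no \textsc{yes} and $g-T\ge0$, run $\Sign(g-T-\phi)$. If neither returned \textsc{yes}, output $g$.
\item Otherwise spend one unit of budget. Run $\Sign(c-\phi)$ for $c=0,\frac1n,\dots,\frac{n-1}n$ until the first \textsc{yes}, and output that $c$. If there is none, output $1$.
\end{enumerate}
After an abort, or after $B$ executions of the last step, all outstanding and later queries receive $\bot$.
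\end{minipage}}
\caption{The \Fresh algorithm}\label{fig:alg}
\end{figure}

\subsection{Generalization Guarantees}
Until Theorem~\ref{thm:main}, fix a deterministic analyst without side information. There are at most $m(n+2)$ calls to \Sign and at most $\sum_{j\ge1}B_j\le2n$ restarts. Each pass makes $O(\log^2n)$ submissions. Since \eqref{eq:assume} forces $n$ to be large, at most $mn^2$ Gumbel variables are used, and we regard them as drawn in advance.

We analyze the \emph{ideal execution}, in which the block sizes and Gumbel variables are not conditioned and the blocks come from an unlimited supply of independent points. Let $\cG$ be the event that the sizes sum to at most $\kappa n$ and all $mn^2$ Gumbel variables lie in $[-\Lambda,\Lambda]$. The total size has mean $\kappa n/4$, and $\Pr[|\nu|>\Lambda]\le2e^{-\Lambda}$. So $\Pr[\cG]\ge1/2$. The real execution is the ideal one conditioned on $\cG$. On $\cG$,
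\begin{equation}\label{eq:noise}
\text{a submission $z$ that fires has $z\ge-\eta$, and one that does not has $z\le\eta$.}
\end{equation}
Let $Y$ be the list of outcomes of all monitors. It determines all queries, answers and weights.

\begin{lemma}\label{lem:stable}
The ideal execution has the following properties.
\begin{enumerate}
\item For $j\le J$, with all other samples fixed, $Y$ is the output of an algorithm on $\mu_j$ of curvature at most $1/(28800L)$.
\item With all other samples and all Gumbel variables fixed, $Y$ takes at most $e^{\Lambda(B_{j-1}+B_j)}$ values as $\mu_j$ varies, and at most $e^{2\kappa\ell}$ values as the anchor varies.
\end{enumerate}
\end{lemma}
\begin{proof}
Only monitors $j-1$ and $j$ read $\mu_j$, and only monitor $J$ reads the anchor. Each monitor $i$, including $i=0$, is used for at most $B_i$ epochs. The submissions are affine in $\mu_j$ with coefficients of size at most $3\gamma/s$, and $3\gamma/(s\sigma)=6\Lambda/(s\omega)$. By \eqref{eq:params}, $B_{j-1}+B_j\le3(B+\ell/\Lambda)$. Lemma~\ref{lem:monitor} and $\ell\ge L\Lambda$ bound the curvature by
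\[
\frac{216(B\Lambda^2+\ell\Lambda)}{11000^2(\ell^2+\Lambda^2BL)}\le\frac1{28800L}.
\]
For the second claim, the execution can be replayed from the times at which the relevant monitors fire. For monitor $i$ there are at most $(mn^2+1)^{B_i}\le e^{\Lambda B_i}$ choices of these times. Finally, $\Lambda B_J\le2\kappa\ell$.
\end{proof}

We next name the functions that need to generalize. For $1\le j\le J$, let $k_j$ be the total number of firings of monitor $j$. Let $U_j=\sum f$ and $R_j=\sum f^2$, summed over these firings. Set $k_0=0$ and $U_0=R_0=0$, since monitor $0$ causes no updates.

Each update of $h_j$ has the form $h_j\leftarrow\clip(h_j+d)$, where $d=f$ or $d=-f/2$. Summing over these updates, with $h_j$ taken just before the update, define
\[
G_j=\sum d=U_j-\tfrac12U_{j-1},\qquad K_j=\sum(h_j-1)d,\qquad V_j=\sum d^2=R_j+\tfrac14R_{j-1}.
\]
For the anchor put $G_{J+1}=U_J$, $K_{J+1}=0$ and $D_{J+1}=\ell$. Write $G_j=G_j^\le+G_j^>$, where $G_j^\le$ equals $G_j$ where $|G_j|\le1$ and is zero elsewhere. All these functions are determined by $Y$.

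\begin{lemma}\label{lem:good}
With probability at least $1-e^{-\ell}$, the real execution satisfies the following for all $1\le j\le J+1$, all $\psi$ passed to \Sign, and all $H\in\{\psi^2,K_j,G_j^\le,G_j^>\}$:
\begin{align}
|W_j[H]-\cP[H]|&\le\tfrac18\cP[|H|]+\delta\|H\|_\infty,\label{eq:E1}\\
|W_j[G_j^\le]-\cP[G_j^\le]|&\le\tfrac18\cP[(G_j^\le)^2]+168D_j/s,\label{eq:E2}\\
|W_{J+1}[\psi]-\cP[\psi]|&\le\sd(\psi)\sqrt{\frac{2(1+3\kappa)\ell}{(1-\kappa)n}}+\frac{2\ell}n.\label{eq:E3}
\end{align}
\end{lemma}
\begin{proof}
It suffices to bound the failure probability of the ideal execution by $e^{-\ell}/2$. Index the functions $\psi$ by the number of the call, taking $\psi=0$ for calls that are not made. Each use of Lemma~\ref{lem:dl} below is conditional on the other samples and the Gumbel variables, with the count from Lemma~\ref{lem:stable}.

For $j\le J$, apply Theorem~\ref{thm:relative} with $\eps=1/8$, conditionally on the other samples. Its hypothesis holds by Lemma~\ref{lem:stable}, because $\ln(3\eps/\delta)\le\ln(n/\ell)\le L$. Each instance of \eqref{eq:E1} therefore fails with probability at most $6e^{-s\delta/5400}\le6e^{-2\ell}$. For the anchor, apply Lemmas~\ref{lem:fixed} and~\ref{lem:dl} to $H/\|H\|_\infty$ with $u=3\ell$. Each instance then fails with probability at most $2e^{-2\ell}$.

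For \eqref{eq:E2}, the number of transcripts in Lemma~\ref{lem:stable} is at most $e^{5D_j}$ when $j\ge2$. The same holds for $j=1$ if $\Lambda B\le n$, since then $\Lambda B_0\le4D_1$. In these cases Lemmas~\ref{lem:fixed} and~\ref{lem:dl} with $u=7D_j$ give failure probability at most $2e^{-2\ell}$. If $j=1$ and $\Lambda B>n$, then $D_1\ge n/2\ge s$ and \eqref{eq:E2} follows from \eqref{eq:E1}.

Finally, \eqref{eq:bern} with $u=(1+3\kappa)\ell$ and Lemma~\ref{lem:dl} show that each instance of \eqref{eq:E3} fails with probability at most $2e^{-(1+\kappa)\ell}$. There are $O(Jmn)$ inequalities in all, so \eqref{eq:assume} makes the total at most $e^{-\ell}/2$.
\end{proof}

Call a real execution \emph{good} if it satisfies \eqref{eq:E1}--\eqref{eq:E3}. The rest of the argument is deterministic.

\begin{lemma}\label{lem:noabort}
A good execution does not abort.
\end{lemma}
\begin{proof}
Sums over $j$ run from $1$ to $J$. Let $\Phi=\sum_j2^jk_j$. By \eqref{eq:noise}, each firing of monitor $j$ has $\Delta_j(f)\ge7\eta$. Multiply by $2^j$, add over all firings, and collect the terms belonging to each sample:
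\begin{equation}\label{eq:sum}
7\eta\Phi\le2^JW_{J+1}[U_J]-\sum_j2^jW_j[G_j+K_j+R_j].
\end{equation}
We bound the right side in terms of the convex function
\[
\chi(z)=\max_{|u|\le1}\big(uz-u^2/2\big)=\begin{cases}z^2/2&|z|\le1,\\|z|-1/2&|z|>1.\end{cases}
\]
Put $M_j=k_j+k_{j-1}/2$ for $j\le J$, and $M_{J+1}=k_J$. Then $\|G_j\|_\infty,\|K_j\|_\infty\le\gamma M_j$ and $\sum_j2^jM_j\le2\Phi$. Apply \eqref{eq:E2} to $G_j^\le$ and \eqref{eq:E1} to $G_j^>$, and use $\delta\gamma\le\eta$. For every $j\le J+1$ this gives
\begin{equation}\label{eq:G}
|W_j[G_j]-\cP[G_j]|\le\tfrac14\cP[\chi(G_j)]+168D_j/s+\eta M_j.
\end{equation}

Next fix $j\le J$, a point $x$, and $u\in[-1,1]$. Clipping does not increase the distance to $1+u$. So an update increases $(h_j(x)-1-u)^2$ by at most $2d(x)(h_j(x)-1-u)+d(x)^2$. Summing over updates gives $0\le u^2+2K_j-2uG_j+V_j$ at $x$. Optimizing over $u$ yields $K_j\ge\chi(G_j)-V_j/2$ pointwise. The map $z\mapsto z-|z|/8$ is increasing and superadditive, so \eqref{eq:E1} implies
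\begin{equation}\label{eq:K}
W_j[K_j]\ge\tfrac78\cP[\chi(G_j)]-\tfrac9{16}\cP[V_j]-\eta M_j.
\end{equation}
Each $f^2$ is a multiple of some $\psi^2$ and is at most $\gamma$. Hence \eqref{eq:E1} also gives $W_j[R_j]\ge\frac78\cP[R_j]-\eta k_j$. Moreover $\sum_j2^jV_j\le\frac32\sum_j2^jR_j$ and $\frac9{16}\cdot\frac32<\frac78$, so the terms $\cP[R_j]$ absorb the terms $\cP[V_j]$. Using $\sum_j2^jG_j=2^JU_J$ and $2^jD_j=2^J\ell$, we get from \eqref{eq:G} and \eqref{eq:K}
\begin{equation}\label{eq:levels}
\sum_j2^jW_j[G_j+K_j+R_j]\ge2^J\cP[U_J]+\tfrac58\sum_j2^j\cP[\chi(G_j)]-168J2^J\ell/s-5\eta\Phi.
\end{equation}

For the anchor, write $U_J/2=\sum_j2^{j-J-1}G_j$, where the coefficients sum to less than one. Convexity, $\chi(0)=0$ and $\chi(2z)\le4\chi(z)$ give $2^J\chi(U_J)\le2\sum_j2^j\chi(G_j)$. So \eqref{eq:G} yields
\begin{equation}\label{eq:anchor}
2^JW_{J+1}[U_J]\le2^J\cP[U_J]+\tfrac12\sum_j2^j\cP[\chi(G_j)]+168\cdot2^J\ell/s+\eta\Phi.
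\end{equation}
Substituting \eqref{eq:levels} and \eqref{eq:anchor} into \eqref{eq:sum} gives $\eta\Phi\le336J2^J\ell/s$. Therefore, for every $j$,
\[
k_j\le\frac{336JD_j}{s\eta}<\frac{\kappa D_j}\Lambda\le B_j.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:sign}
In a good execution, if $\Sign(\psi)$ returns \textsc{no} then $\cP[\psi]<\tau(\psi)-1/n$. If it returns \textsc{yes} then $\cP[\psi]>-\tau(\psi)+1/n$.
\end{lemma}
\begin{proof}
Let $v_j=W_j[h_j\psi]$ at the time of return. No monitor fired during the last pass through step 1. By \eqref{eq:noise} and \eqref{eq:E1}, for every $j\le J$ and every tested scale $\lambda=\gamma2^{-t}$,
\[
|v_{j+1}-v_j|\le9\eta/\lambda+\lambda W_j[\psi^2]\le10\eta/\lambda+2\lambda\cP[\psi^2].
\]
Choose the largest scale with $\lambda^2\cP[\psi^2]\le\eta$. One exists because $\eta\ge1/n$. Either $\lambda=\gamma$ or $4\lambda^2\cP[\psi^2]>\eta$. In both cases $|v_{j+1}-v_j|\le10\omega+22\sqrt{\eta\,\cP[\psi^2]}$.

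Since $\eta=4800J^2\Lambda/(\kappa^2n)$, assumption \eqref{eq:assume} gives $22J\sqrt\eta\le\kappa\sqrt{\ell/n}\le\kappa$. Also $v_{J+1}=W_{J+1}[\psi]$ and $\sqrt{\cP[\psi^2]}\le\sd(\psi)+|\cP[\psi]|$. Summing over $j$ and using \eqref{eq:E3},
\[
|v_1-\cP[\psi]|\le\left(\sqrt{\frac{1+3\kappa}{1-\kappa}}+\frac\kappa{\sqrt2}\right)\sd(\psi)\sqrt{\frac{2\ell}n}+\kappa|\cP[\psi]|+10J\omega+\frac{2\ell}n.
\]
By \eqref{eq:noise}, the answer \textsc{no} implies $v_1\le\omega$. If $\cP[\psi]\le0$ there is nothing to prove. Otherwise move $\kappa\cP[\psi]$ to the left and divide by $1-\kappa$. For $\kappa\le1/20$ the coefficient of $\sd(\psi)\sqrt{2\ell/n}$ becomes at most $1+5\kappa$. The remaining terms are $O_\kappa(L^2(\ell+\Lambda\sqrt{BL})/n)$, which proves the claim for large $C$. The answer \textsc{yes} implies $v_1\ge-\omega$, and the argument is symmetric.
\end{proof}

We can now state the guarantee for the whole interaction.

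\begin{theorem}\label{thm:main}
For every $\kappa\in(0,1/20]$ there is a constant $C$ such that the following holds. Let $n\ge2$ and $m\ge B\ge1$, let $\ell$ satisfy \eqref{eq:assume}, and define $\tau(\cdot)$ by \eqref{eq:tau}. Give \Fresh a holdout set of $n$ independent draws from any distribution $\cP$. Let an analyst with $b\ge0$ bits of side information adaptively submit queries $(\phi_i,g_i,T_i)$, $i\in[m]$, and receive answers $a_i$. Define
\[
Z_i=\big|\{t<i:\ |g_t-\cP[\phi_t]|>T_t-\tau(\phi_t)\}\big|.
\]
With probability at least $1-2^be^{-\ell}$, every $i$ with $Z_i<B$ has $a_i\ne\bot$ and
\[
|a_i-\cP[\phi_i]|<T_i+\tau(\phi_i).
\]
In particular, if $B=m$ and all $T_i=0$, then every query is answered with error less than $\tau(\phi_i)$.
\end{theorem}
\begin{proof}
Condition on the analyst's training set and coins, and take a union bound over the side information. By Lemma~\ref{lem:good} it suffices to consider a good execution, which does not abort by Lemma~\ref{lem:noabort}. Every function tested for query $i$ has the form $\pm(\phi_i-c)$, and so has tolerance $\tau(\phi_i)$. We apply Lemma~\ref{lem:sign} to these tests.

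Budget is spent on query $t$ only after a \textsc{yes} in its first step, which implies $|g_t-\cP[\phi_t]|>T_t-\tau(\phi_t)$. Hence budget remains for query $i$ whenever $Z_i<B$.

If $g_i$ is confirmed, each of the two tests either returned \textsc{no} or was skipped. A skipped test corresponds to an inequality that holds because $\cP[\phi_i]\in[0,1]$. So $|g_i-\cP[\phi_i]|<T_i+\tau(\phi_i)$.

Otherwise $a_i$ comes from the scan. Either $a_i=1$ or the test at $a_i$ returned \textsc{yes}, so $a_i>\cP[\phi_i]-\tau(\phi_i)$. Either $a_i=0$ or the test at $a_i-1/n$ returned \textsc{no}, so $a_i<\cP[\phi_i]+\tau(\phi_i)$.
\end{proof}

For comparison with \cite[Thm.~25]{DFHPRR} we restate the result as a sample size. The choice $v=1/4$ places no restriction on the queries.

\begin{corollary}
Let $\tau,\beta\in(0,1/2]$. Suppose all queries have variance at most $v\le1/4$ and the analyst has $b$ bits of side information. A holdout set of size
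\[
n=O\!\left(\frac{\sqrt B}\tau\ln^{5/2}\frac1\tau\,\ln\frac m\tau+\Big(\frac v{\tau^2}+\frac{\ln^2(1/\tau)}\tau\Big)\Big(b+\ln\frac1\beta+\ln^4\frac1\tau\,\ln\frac m\tau\Big)\right)
\]
suffices for the following. With probability $1-\beta$, every query is answered with error less than $\tau$, as long as fewer than $B$ earlier training estimates were wrong by more than $\tau/2$.
\end{corollary}
\begin{proof}
Take $\kappa=1/20$, $T_i=3\tau/4$ and $\ell=cn/(v/\tau^2+\ln^2(1/\tau)/\tau)$ for a small constant $c$. Then $L=O(\ln(1/(c\tau)))$, and the two terms of \eqref{eq:tau} proportional to $\sqrt\ell$ and $\ell$ sum to at most $\tau/8$. The stated size makes the remaining term at most $\tau/8$. It also ensures \eqref{eq:assume} and $\ell\ge b+\ln(1/\beta)$. Here we use that $n\ge A\ln(mn)$ holds once $n$ exceeds a constant times $A\ln(mA)$, for $A\ge2$.
\end{proof}

\section{Conclusions}
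For statistical queries on i.i.d.\ data, a reused holdout can match a fresh one in its dependence on both the variance and the confidence. Up to logarithmic factors, $B$ rounds of overfitting cost as much as altering $\sqrt B$ sample points. The proof gives separate jobs to the two approaches in \cite{DFHPRR}: description length supplies the precise estimate, and stability supplies a constant relative error.

Some questions remain. We do not know the correct logarithmic factors in \eqref{eq:assume} and \eqref{eq:tau}, and our constants are too large for direct use. Our algorithm also takes $\ell$ as an input, whereas the empirical mean on fresh data satisfies \eqref{eq:fresh} for all $\ell$ at once. Can a reusable holdout do the same?

\appendix
\section{Lower Bounds}\label{sec:lower}
A standard two-point argument, applied to many coordinates at once, shows that our leading term is sharp in both the confidence and the side information.

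\begin{theorem}
Let $p\in(0,1)$ with $pn$ an integer, let $v=p(1-p)$, and let $0<\tau<v$. For every algorithm given $n$ samples, there are a distribution and an analyst with $b$ bits of side information who asks one Boolean query $\phi$, of variance within $\tau$ of $v$, such that the answer $a$ satisfies
\[
\Pr\big[|a-\cP[\phi]|\ge\tau\big]\ge\frac14\min\left\{1,\ \frac{2^b}{n+1}\exp\Big(-\frac{n\tau^2}{2(v-\tau)}\Big)\right\}.
\]
\end{theorem}
\begin{proof}
Let $\pi_\pm=\Pr[\mathrm{Bin}(n,p\pm\tau)=pn]$. The divergence between Bernoulli distributions with means $p$ and $p\pm\tau$ is
\[
\int_p^{p\pm\tau}\frac{u-p}{u(1-u)}\,du\le\frac{\tau^2}{2(v-\tau)}.
\]
Since $pn$ is the mode of $\mathrm{Bin}(n,p)$, both $\pi_\pm$ are at least $\pi=e^{-n\tau^2/(2(v-\tau))}/(n+1)$.

Choose a random product distribution on $\{0,1\}^{2^b}$ by giving each coordinate, independently, mean $p\pm\tau$ with probability proportional to $1/\pi_\pm$. Call a coordinate \emph{balanced} if it has exactly $pn$ ones in the sample. Coordinates are balanced independently, each with probability at least $\pi$. So one exists with probability at least $\frac12\min\{1,2^b\pi\}$.

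The side information names the first balanced coordinate, if there is one, and the analyst asks for its mean. Given the sample, that mean is equally likely to be $p+\tau$ or $p-\tau$. Any answer therefore errs by at least $\tau$ with probability at least $1/2$. Averaging gives a fixed distribution for which the bound holds.
\end{proof}

When $\ln n\ll\ell\ll nv$, failure probability $2^be^{-\ell}<1/4$ thus requires tolerance $(1-o(1))\sqrt{2v\ell/n}$. Taking $v$ of order $\ell/n$ and $\tau=v/2$ shows that tolerance $\Omega(\ell/n)$ is needed for such queries.

The necessity of $\sqrt B/n$ is known \cite{SU15,BNS}. Steinke and Ullman show that, over a large enough domain, answering $B$ adaptive queries to small constant error requires $\Omega(\sqrt B)$ samples. For $B\le n^2$, place their instance on a part of the domain of probability $c\sqrt B/n$, with $c$ small, and let the queries vanish elsewhere. This forces error $\Omega(\sqrt B/n)$ on queries whose variance is only $O(\sqrt B/n)$.

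\end{document}
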